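\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,bm}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{ex}{Example}

\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\pf}{\noindent\textsc{Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\textsc{The Cost of Discrete Contracts in Regular Screening Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a principal loses when quantities must be multiples of a unit $h$ and transfers multiples of a unit $\varepsilon$. There are $d$ goods and a continuum of types, and costs may be nonlinear. We study regular problems, in which the continuum solution is smooth, maximizes virtual surplus pointwise, separates the types it serves, has a curved tariff, and reaches zero output gradually. As the units shrink in fixed proportion, the loss is $(K+o(1))(h^d\varepsilon)^{2/(d+2)}$. The constant $K$ is positive and finite, and we express it through a screening problem on a random lattice. With one good and positive linear costs, the loss has order $(hε)^{2/3}$, although either grid alone costs at most a multiple of the square of its unit. Optimal menus bunch most of the served types into a number of groups of order $(h^d\varepsilon)^{-d/(d+2)}$, and their upward and downward quantity errors cancel locally.
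\end{abstract}

\section{Introduction}

A principal (she) buys $d$ goods from an agent (he) who privately knows his costs. She can only write contracts in which quantities are multiples of $h$ and the transfer is a multiple of $\varepsilon$. The standard theory (Mussa and Rosen, 1978; Baron and Myerson, 1982) sets both units to zero. We ask how much profit the two grids cost her, and what they do to the optimal menu.

Francetich and Schipper (2025) argue for this contract space on two grounds: it is the one available in practice, and it permits an analysis of screening without a tie-breaking convention. They solve the one-good problem when marginal costs lie at or just below the integers. This alignment of types with the grid makes rounding linear, so that the problem separates type by type. In their Appendix D they show that for general costs separability is lost, and they arrive at a dynamic program whose solution can behave quite differently.

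We study types that are not aligned with the grid, because they have a density. We allow nonlinear costs and any number of goods, and we let the units shrink in fixed proportion. We require the continuum problem to be regular: its solution is smooth, maximizes virtual surplus pointwise, separates the served types, has a curved tariff, and reaches zero output gradually. With one good and linear costs, this follows from textbook assumptions when the least efficient type is shut down. With several goods it is a substantive restriction, which we verify in an example in the style of Armstrong (1996). All our results are governed by one scale,
\[
\delta:=(h^d\varepsilon)^{1/(d+2)}.
\]
Theorem~\ref{main} shows that the loss from discreteness is $(K+o(1))\delta^2$ and identifies $K\in(0,\infty)$. Theorem~\ref{menus} shows that optimal menus bunch most served types into about $\delta^{-d}$ groups. It also shows that the quantity errors, which are of order $\delta$, have no systematic direction.

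The two grids therefore reinforce each other. Take one good with positive linear costs, and let $h=\varepsilon=1/N$. Either grid alone costs $O(N^{-2})$. Together they cost order $N^{-4/3}$, and the principal makes substantial use of only about $N^{2/3}$ quantities. Moreover, $K$ does not depend on the ratio of the units. To leading order, halving the unit of money is worth exactly as much as halving the unit of quantity.

The scale is easy to guess. A type is willing to take a contract at distance $\delta$ from his intended quantity if its transfer is accurate to within $\delta^2$. Such contracts fill a volume $\delta^{d+2}$, and there is one grid point per volume $h^d\varepsilon$. Three difficulties stand between this guess and the theorem.

First, the grid points near the tariff are not evenly spread. Their pattern depends on how well the marginal price is approximated by fractions, and it changes erratically from type to type. After rescaling, the pattern seen by a random type converges to a random lattice.

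Second, the principal need not stay within $\delta^2$ of the continuum tariff. She can let rents drift, and so reach for favorable grid points. Our lower bound on the loss grants her a separate and arbitrary translation of the grid for each small group of types.

Third, we must show that she can actually realize all these gains with a single menu, although a contract meant for one group may attract another. This is the main step. We prove that the best local menus have nearly level rents, and then join them at negligible cost.

Our results are related to work on finite menus. Wilson (1993) and Bergemann, Yeh, and Zhang (2021) obtain losses of order $n^{-2}$ and $n^{-2/d}$ with $n$ freely chosen contracts. Here the number of contracts is free and their location is constrained. The usual method for rounding a menu adds a proportional discount, and bounds the loss by the square root of the rounding error (Balcan, Blum, Hartline, and Mansour, 2005; Madar\'asz and Prat, 2017; Babaioff, Gonczarowski, and Nisan, 2022). It needs no regularity, but is far from sharp in our setting. Balseiro, Besbes, and Castro (2024) find an exponent $2/3$ for a different quantity, the gain from relaxing incentive constraints. We know of no earlier asymptotic formula for the loss from the two grids.

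We also draw on two mathematical literatures. With linear costs, the chosen contracts are vertices of a convex lattice polytope. Our exponents are those found for such polytopes by Jarn\'ik (1926), Andrews (1963), and B\'ar\'any and Larman (1998); see B\'ar\'any and Matou\v{s}ek (2005) for randomly placed grids. From B\'ar\'any and Larman we take the use of the flatness theorem. From homogenization we take three ideas: defining a constant by subadditivity (Dal Maso and Modica, 1986), deducing flatness of minimizers from near additivity (Armstrong and Smart, 2016), and Lipschitz truncation (Acerbi and Fusco, 1984).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:local} introduces the local screening problem. Section~\ref{sec:loss} derives the loss, Section~\ref{sec:menus} describes optimal menus, and Section~\ref{sec:disc} discusses the scope of the results. Appendix~\ref{app:grid} contains the estimates on grid points, and Appendix~\ref{app:flat} constructs local menus with level rents.

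\section{Model}\label{sec:model}

Quantities lie in $Q=[0,\bar q]^d$. The type $\theta$ has a density on a compact convex set $\Theta\subset\R^d$. A contract $(q,t)$ gives the agent $t-c(q,\theta)$ and the principal $v(q)-t$.

\begin{ass}\label{basic}
The function $v$ is continuous, $c$ is $C^2$ on a neighborhood of $Q\times\Theta$, and $v(0)=c(0,\theta)=0$. For every $\theta$, the map $q\mapsto\nabla_\theta c(q,\theta)$ is injective on $Q$.
\end{ass}

A \emph{menu} is a closed set $M\subset Q\times\R$ that contains the outside option $\bm o=(0,0)$ and whose transfers are bounded above. It leaves the agent the rent $u_M(\theta):=\max_{(q,t)\in M}\{t-c(q,\theta)\}$.

\begin{obs}[No ties]\label{ties}
In every menu, almost every type has a unique best contract.
\end{obs}

\pf The function $u_M$ is Lipschitz. At an interior point where it is differentiable, every best contract satisfies $\nabla u_M(\theta)=-\nabla_\theta c(q,\theta)$. This determines $q$, and hence $t$. \eop

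Write $(q_M(\theta),t_M(\theta))$ for this contract, and let $\Pi(M):=\E[v(q_M)-t_M]$. A principal who holds this belief about types and is certain that the agent is rational expects $\Pi(M)$, whatever she believes about tie-breaking. Let $\Pi^*$ be the supremum of $\Pi$ over all menus. Let $\Pi_\delta$ be its maximum over \emph{grid menus}, those contained in $h\Z^d\times\varepsilon\Z$.\footnote{Contracts with very low transfers are never chosen, and a menu with a very high transfer makes a loss. So only finitely many grid menus matter.}

We fix the ratio $\beta:=\varepsilon/h$ and let $\delta\to0$. Then $\delta^{d+2}$ is proportional to $\varepsilon^{d+1}$, and both units are $o(\delta)$. The letter $C$ denotes positive constants that do not depend on $\delta$ and may change from line to line.

\begin{ass}[Regularity]\label{regular}
There are a compact convex set $X\subseteq Q$ with $0\in X$ and nonempty interior $X^\circ$, a continuous allocation $q^*:\Theta\to X$, a continuous tariff $T:X\to\R$ with $T(0)=0$, and a virtual surplus $\Phi(q,\theta)$ with the properties below. We call $\theta$ \emph{served} if $q^*(\theta)\ne0$ and \emph{shut down} otherwise, and set $u^*(\theta):=T(q^*(\theta))-c(q^*(\theta),\theta)$.
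\begin{enumerate}
\item There is a finite nonnegative measure $\mu$ on the shut-down types such that every menu satisfies $\Pi(M)=\E\,\Phi(q_M(\theta),\theta)-\int u_M\,d\mu$.
\item The function $\ell(q,\theta):=\Phi(q^*(\theta),\theta)-\Phi(q,\theta)$ is nonnegative. For served $\theta$ and $q\in Q$, it lies between $|q-q^*(\theta)|^2/C$ and $C|q-q^*(\theta)|^2$.
\item For all $\theta$ and $q\in X$, the regret $D(q,\theta):=u^*(\theta)-T(q)+c(q,\theta)$ is at least $|q-q^*(\theta)|^2/C$.
\item The map $q^*$ is a $C^1$ diffeomorphism from an open set $\Theta^\circ$, containing almost all served types, onto $X^\circ$. On $X^\circ$, the random vector $q^*(\theta)$ has a continuous positive density $f_*$. The Hessian $\nabla_q^2\Phi$ is continuous on $X^\circ\times\Theta^\circ$.
\item The tariff is $C^2$ on $X^\circ$, with nonsingular Hessian.
\end{enumerate}
\end{ass}

By the first three parts, the graph of $T$ implements $q^*$ and is optimal. For every menu,
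\begin{equation}\label{loss}
\Pi^*-\Pi(M)=\E\,\ell(q_M(\theta),\theta)+\int u_M\,d\mu .
\end{equation}
Call $H(q,t):=t-T(q)$ the \emph{premium} of a contract with $q\in X$. The contract gives type $\theta$ the \emph{excess rent}
\begin{equation}\label{excess}
t-c(q,\theta)-u^*(\theta)=H(q,t)-D(q,\theta).
\end{equation}

The last assumption concerns the margin of shutdown. It allows $T$ to have a conical point at zero, as it does in Example~\ref{multi}.

\begin{ass}[Gradual shutdown]\label{shutdown}
For served $\theta$, let $x=q^*(\theta)$, $s=|x|$, $\nu=x/s$, and $p=\nabla_qc(x,\theta)$.
\begin{enumerate}
\item We have $u^*(\theta)\le Cs^2$, and $\Pr(0<s\le r)\le Cr$ for all $r>0$.
\item On the served types, $p$ has a bounded density and $\nu$ is a Lipschitz function of $p$.
\item If $q\in X$ and $|q-x|\le s/2$, then, with $q^\perp:=q-(q\cdot\nu)\nu$,
\[
|T(q)-T(x)-p\cdot(q-x)|\le C\left(|q-x|^2+|q^\perp|^2/s\right).
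\]
\end{enumerate}
\end{ass}

With one good, the assumptions reduce to familiar ones and a curvature condition.

\begin{prop}[One good]\label{onegood}
Let $d=1$ and $\Theta=[\theta_0,\theta_1]$, with distribution function $F$ and a positive $C^1$ density $f$. Let $v$ and $c$ be $C^3$, with $v(0)=c(0,\theta)=0$ and $c_{q\theta}>0$. Suppose that $\Phi:=v-c-(F/f)c_\theta$ satisfies $\Phi_{qq}<0$, $\Phi_{q\theta}<0$, and
\[
\Phi_q(0,\theta_1)\le0<\Phi_q(0,\theta_0),\qquad \Phi_q(\bar q,\theta_0)<0.
\]
Let $q^*(\theta)$ maximize $\Phi(\cdot,\theta)$, and let $\hat\theta$ solve $\Phi_q(0,\hat\theta)=0$. If $p(\theta)=c_q(q^*(\theta),\theta)$ has a nonvanishing derivative on $[\theta_0,\hat\theta]$, then Assumptions~\ref{basic}--\ref{shutdown} hold. The last condition is automatic if $c=\theta q$.
\end{prop}

\pf Integrating $u_M'=-c_\theta(q_M,\theta)$ by parts gives Assumption~\ref{regular}.1, with $\mu$ the unit mass at $\theta_1$. The allocation $q^*$ is $C^1$ with negative derivative on $[\theta_0,\hat\theta]$, and vanishes above $\hat\theta$. Let $\theta(\cdot)$ be its inverse on $X=[0,q^*(\theta_0)]$, and define $T$ by $T'(x)=p(\theta(x))$. Then $T$ is $C^2$ on $X$ and $T''\neq0$. For $\theta\le\hat\theta$,
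\[
D(q,\theta)=\int_{q^*(\theta)}^q\left[c_q(z,\theta)-c_q(z,\theta(z))\right]dz
\]
lies between two positive multiples of $|q-q^*(\theta)|^2$. In particular, $u^*(\theta)=D(0,\theta)\le Cs^2$. For $\theta>\hat\theta$ we have $D(q,\theta)\ge D(q,\hat\theta)$. The bounds on $\ell$ follow from $\Phi_{qq}<0$. The remaining conditions hold because $\nu=1$ and the derivatives of $q^*$ and $p$ are bounded away from zero on $[\theta_0,\hat\theta]$. \eop

\begin{ex}[Several goods]\label{multi}
The following is a procurement version of a radial problem of the kind solved by Armstrong (1996). Let $\bar q=2$, $c=\theta\cdot q$, and $v(q)=2\sum_iq_i-|q|^2/2$. Let $\theta_i=2-z_i$, with $z$ uniform on $X:=\{z\in\R^d_+:|z|\le1\}$. Integration by parts along rays gives Assumption~\ref{regular}.1, with $\mu$ the unit mass at $z=0$ and
\[
\Phi=\varphi(|z|)\frac{z\cdot q}{|z|}-\frac{|q|^2}2,\qquad \varphi(r)=r-\frac{1-r^d}{d\,r^{d-1}}.
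\]
We have $\varphi'>0$, $\varphi(1)=1$, and $\varphi(r_0)=0$ at $r_0=(d+1)^{-1/d}$. Hence $q^*=\max\{\varphi(|z|),0\}\,z/|z|$, and $\ell=|q-q^*|^2/2$ for served types. The tariff is $T(q)=2\sum_iq_i-\Psi(|q|)$, where $\Psi(s)=\int_0^s\varphi^{-1}$. It is uniformly concave, which gives the bound on $D$ and the nonsingular Hessian. For served types, $s$ is of order $|z|-r_0$, $u^*=\int_{r_0}^{|z|}\varphi$, $p=\theta$, and $\nu=z/|z|$ with $|z|\ge r_0$. Finally, $0\le|q|-\nu\cdot q\le|q^\perp|^2/s$ when $|q-x|\le s/2$, which gives Assumption~\ref{shutdown}.3. So all three assumptions hold, for every $d$. \hfill$\Box$
\end{ex}

We maintain Assumptions~\ref{basic}--\ref{shutdown} from now on.

\section{Screening at the Scale of the Grid}\label{sec:local}

\subsection{Rounding Down}

The simplest way to respect the grid is to offer every grid contract with $q\in X$ and $t\le T(q)$. Call this menu $M^0$, and let $g:=u^*-u_{M^0}\ge0$ be the rent that the agent forgoes.

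\begin{prop}[Rounding down]\label{rounding}
Under $M^0$, shut-down types choose $\bm o$ and have $g=0$, and served types have $\ell(q_{M^0}(\theta),\theta)\le Cg(\theta)$. Moreover, $\sup g\to0$ and
\[
\lim_{Z\to\infty}\ \limsup_{\delta\to0}\ \E\max\{g/\delta^2-Z,0\}=0.
\]
In particular, $\Pi^*-\Pi_\delta=O(\delta^2)$.
\end{prop}

\pf See Appendix~\ref{app:grid}. \eop

To find the leading constant, we have to optimize over the grid points near the tariff.

\subsection{The Local Problem}

Let $\theta(x)$ be the type in $\Theta^\circ$ with intended quantity $x\in X^\circ$. We call him ``type $x$'' and write $q_M(x)$, $D(q,x)$, and $\ell(q,x)$. Since $D(\cdot,x)$ is minimized at $x$, we have $\nabla T(x)=\nabla_qc(x,\theta(x))$. A \emph{core} is a compact convex subset of $X^\circ$ with nonempty interior. In arguments about a core, the constants $C$ may depend on it.

Around $x$, give a contract the local coordinates
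\[
y=\frac{q-x}{\delta},\qquad \tau=\frac{t-T(x)-\nabla T(x)\cdot(q-x)}{\delta^2}.
\]
In these coordinates the grid is a translate of the lattice
\[
\Lambda_\delta(x):=\left\{\left(\frac{hm}{\delta},\frac{\varepsilon n-h\nabla T(x)\cdot m}{\delta^2}\right):m\in\Z^d,\ n\in\Z\right\},
\]
which has covolume one by the choice of $\delta$. Lattices of covolume one converge if suitably chosen bases do. Their space carries a unique probability measure invariant under $SL_{d+1}(\R)$, the Haar measure. A \emph{random lattice} $\Lambda$ is one drawn from it.

\begin{lem}[Equidistribution]\label{equi}
If $x$ is uniform on a core, then $(x,\Lambda_\delta(x))$ converges in distribution to $(x,\Lambda)$, with $\Lambda$ a random lattice independent of $x$.
\end{lem}

\pf We use the equidistribution of expanding horospheres (see Marklof, 2010, Theorem 4): if the random vector $\alpha\in\R^d$ has a density, then the lattice $\{(sm,s^{-d}(n+\alpha\cdot m)):m\in\Z^d,n\in\Z\}$ converges in distribution to a random lattice as $s\to0$. Take $s=h/\delta$ and $\alpha=-\nabla T(x)/\beta$. Since $\nabla T$ is a local diffeomorphism, $\alpha$ has a density conditional on $x$ lying in any set of positive measure. This gives joint convergence and independence. \eop

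By Skorokhod's representation theorem, along any sequence $\delta\to0$ we may therefore choose uniformly distributed points $x_\delta$ of the core such that, almost surely,
\begin{equation}\label{conv}
(x_\delta,\Lambda_\delta(x_\delta))\longrightarrow(x,\Lambda).
\end{equation}

Payoffs also have a limit. Define
\[
P:=\nabla^2T(x),\qquad G:=\nabla^2_qc(x,\theta(x))-P,\qquad A:=-f_*(x)\nabla^2_q\Phi(x,\theta(x)).
\]
These matrices are continuous in $x$. By Assumption~\ref{regular}, $G$ and $A$ are positive definite and $P$ is nonsingular. Write $|y|_G^2=y\cdot Gy$, and similarly for $A$. Let $x_\delta\to x$, and consider the type $x_\delta+\delta\xi$ and the contract with coordinates $(y,\tau)$ around $x_\delta$. By Taylor's theorem, uniformly on bounded sets,
\begin{equation}\label{taylor}
\frac{H-D}{\delta^2}\longrightarrow U(y,\tau,\xi):=\tau-\tfrac12y\cdot Py-\tfrac12|y-\xi|_G^2,
\qquad
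\frac{f_*\,\ell}{\delta^2}\longrightarrow\tfrac12|y-\xi|_A^2.
\end{equation}

Let $I_R:=[-R/2,R/2]^d$ for $R\ge1$, and let $\avg$ denote a Lebesgue average.

\begin{defin}[Local problem]
A \emph{local menu} for $\Lambda$ is a finite nonempty subset $S$ of some translate of $\Lambda$. Type $\xi$ picks the point of $S$ that maximizes $U$, which is unique for almost every $\xi$. Let $W_S(\xi)$ be his payoff and $e_S(\xi):=y-\xi$ his error. Set
\[
\Loss_R(S):=\avg_{I_R}\tfrac12|e_S|_A^2,\qquad k_R(x,\Lambda):=\inf_S\Loss_R(S),\qquad \kappa(x):=\sup_{R}\E_\Lambda\,k_R(x,\Lambda).
\]
\end{defin}

Note that $\nabla W_S=Ge_S$ almost everywhere, and that a single contract gives $k_R\le CR^2$. For a fixed translation and fixed integer coordinates of the points of $S$, $\Loss_R(S)$ is continuous in $x$ and in the basis of $\Lambda$. So $k_R$ is upper semicontinuous, and hence measurable.

The local problem has two symmetries. First, the map $(y,\tau)\mapsto(y-a,\tau-a\cdot Py+\frac12a\cdot Pa)$ turns the payoff of type $a+\xi$ into that of type $\xi$. Hence the infimal average loss on the cube $a+I_r$ is $k_r(x,V_a\Lambda)$, where $V_a(y,\tau):=(y,\tau-a\cdot Py)$. This shear preserves the Haar measure.

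Second, let $S'=S+(\sigma,\tau_0)$, $J:=\mathrm{Id}+G^{-1}P$, and $\xi':=\xi-J\sigma$. Expanding the squares gives
\[
U(y+\sigma,\tau+\tau_0,\xi)=U(y,\tau,\xi')+\tau_0-\xi'\cdot P\sigma-\tfrac12\sigma\cdot PJ\sigma.
\]
The added terms do not depend on the contract. Therefore
\begin{equation}\label{shift}
e_{S'}(\xi)=e_S(\xi')-G^{-1}P\sigma,\qquad W_{S'}(\xi)=W_S(\xi')+\tau_0-\xi'\cdot P\sigma-\tfrac12\sigma\cdot PJ\sigma.
\end{equation}
Because $P$ is nonsingular, a translation can remove any bias in the errors.

\begin{lem}\label{cell}
Let $x$ lie in a core.
\begin{itemize}
\item[(i)] We have $k_R(x,\Lambda)>0$, and $\E_\Lambda k_R(x,\Lambda)\to\kappa(x)$ as $R\to\infty$.
\item[(ii)] Let $r\ge4$ and $r':=r-\sqrt r$. Let $S$ be a local menu for $\Lambda$, and let $\bar e$ be the average of $e_S$ on $a+I_r$. There is a constant $C$, depending only on the core, such that $|\bar e|\le\sqrt r/C$ implies
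\[
\avg_{a+I_r}\tfrac12|e_S|_A^2\ \ge\ \tfrac12|\bar e|_A^2+(r'/r)^d\,k_{r'}(x,V_a\Lambda).
\]
\end{itemize}
\end{lem}

\pf (i) Consider the contracts that types in $I_R$ choose with error at most one. Their $y$-coordinates are bounded. By revealed preference, so are the differences of their $\tau$-coordinates. Hence their number is at most some $N$ that does not depend on $S$. The types with error at most $b\le1$ then fill a volume of at most $CNb^d$. Taking $b$ small shows that $k_R>0$.

Packing translates of $I_r$ into $I_R$ and using the first symmetry gives $\E_\Lambda k_R\ge(\lfloor R/r\rfloor r/R)^d\,\E_\Lambda k_r$. So $\liminf_R\E_\Lambda k_R\ge\E_\Lambda k_r$ for every $r$, which proves convergence to the supremum.

(ii) The left side equals $\frac12|\bar e|_A^2+\avg_{a+I_r}\frac12|e_S-\bar e|_A^2$. Translate $S$ by $(\sigma,0)$ with $\sigma=P^{-1}G\bar e$, and choose $C$ so that $|J\sigma|\le\sqrt r/2$. By~\eqref{shift}, the error of a type $\xi\in a+I_{r'}$ becomes $e_S(\xi')-\bar e$, with $\xi'\in a+I_r$. The claim follows from the first symmetry. \eop

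\section{The Loss from Discreteness}\label{sec:loss}

We compare the local problem with the actual one through small windows of types. If types must choose from a set $S$ of actual contracts, define the \emph{window loss} and the \emph{window bias} at $x$ by
\[
L_\delta(x;S):=\avg_{x'\in x+\delta I_R}\frac{f_*(x')\,\ell(q_S(x'),x')}{\delta^2},\qquad
\bar e_\delta(x;S):=\avg_{x'\in x+\delta I_R}\frac{q_S(x')-x'}{\delta}.
\]
For a core $X_0$, a fixed $R$, and small $\delta$, Fubini's theorem and~\eqref{loss} give, for every menu,
\begin{equation}\label{fubini}
\int_{X_0}L_\delta(x;M)\,dx\le\frac{\Pi^*-\Pi(M)}{\delta^2}.
\end{equation}
The first lemma turns actual menus into local ones.

\begin{lem}\label{blowup}
Fix $R$ and a sequence satisfying~\eqref{conv}. Let $M_\delta$ be grid menus with $L_\delta(x_\delta;M_\delta)\to L<\infty$ and $\bar e_\delta(x_\delta;M_\delta)\to\bar e$. For every $\eta>0$, some local menu $S$ for $\Lambda$ has $\Loss_R(S)\le L+\eta$ and $|\avg_{I_R}e_S-\bar e|\le\eta$.
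\end{lem}

\pf Let $y_\delta(\xi)$ be the $y$-coordinate of the choice of type $x_\delta+\delta\xi$. By Assumption~\ref{regular}.2, $y_\delta$ is bounded in $L^2(I_R)$. So $\sum_{i\ge1}4^i\vol\{|y_\delta|>2^i\}$ is bounded. Given a small $\eta'>0$, we can therefore pass to a subsequence and fix $N=2^i\ge R$ such that $E_\delta:=\{\xi\in I_R:|y_\delta|>N\}$ has volume at most $\eta'/N^2$.

Let $S_\delta$ consist of the contracts chosen by types outside $E_\delta$, in local coordinates. By~\eqref{excess} and revealed preference, their premia differ by at most $CN^2\delta^2$. After a vertical translation, which does not affect choices from $S_\delta$, these sets lie in a fixed bounded region. Write $\Lambda_\delta(x_\delta)=\Gamma_\delta\Z^{d+1}$ with $\Gamma_\delta\to\Gamma$. Along a further subsequence, $S_\delta=\omega_\delta+\Gamma_\delta Z$ for a fixed finite $Z\subset\Z^{d+1}$, and $\omega_\delta\to\omega$. Put $S:=\omega+\Gamma Z$.

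By~\eqref{taylor}, the choice from $S_\delta$ converges to the choice from $S$ for almost every $\xi$. Outside $E_\delta$, the choice from $S_\delta$ is the actual choice. On $E_\delta$ we have $|e_S|\le CN$. Bounded convergence thus gives $\Loss_R(S)\le L+C\eta'$. By the Cauchy--Schwarz inequality, $E_\delta$ contributes at most $C\sqrt{\eta'}$ to either average error. These constants do not depend on $N$, so it suffices to take $\eta'$ small. \eop

The second lemma goes in the other direction. Fix $B>0$ and $\zeta\in(0,1)$. A \emph{patch} at $x$ is a finite nonempty set $S$ of grid contracts, with quantities in $X$, whose excess rent $w(x'):=\max_{(q,t)\in S}\{H(q,t)-D(q,x')\}$ satisfies
\begin{equation}\label{patch}
\avg_{x+\delta I_R}w^2\le(\zeta R\delta^2)^2.
\end{equation}
Errors of order $\delta$ would allow $w$ to drift by $R\delta^2$ across the window, so this says that rents are nearly level. Let $\phi_\delta(x)$ be the smaller of $B$ and the infimum of $L_\delta(x;S)$ over patches at $x$. It is measurable, since there are countably many finite sets of grid contracts.

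\begin{lem}[Patches]\label{patches}
Let $X_0$ be a core with $\int_{X_0}\kappa<\infty$. For all sufficiently large $R$,
\[
\limsup_{\delta\to0}\int_{X_0}\phi_\delta\le\int_{X_0}(\kappa+2\zeta).
\]
\end{lem}

\pf See Appendix~\ref{app:flat}. \eop

We can now state and prove the main result.

\begin{theo}[Loss from discreteness]\label{main}
Let Assumptions~\ref{basic}--\ref{shutdown} hold, and let $h,\varepsilon\to0$ in fixed proportion. Then $K:=\int_{X^\circ}\kappa(x)\,dx$ is positive and finite, and
\[
\Pi^*-\Pi_\delta=(K+o(1))\,(h^d\varepsilon)^{2/(d+2)}.
\]
\end{theo}

\pf Step 1 bounds the loss from below. The other steps construct a menu that attains the bound.

\medskip\noindent{\bf Step 1, lower bound}. Let $M_\delta$ be optimal grid menus. Bounded window losses imply bounded window biases. So Lemma~\ref{blowup}, applied to subsequences, gives $\liminf L_\delta(x_\delta;M_\delta)\ge k_R(x,\Lambda)$ whenever~\eqref{conv} holds. Fatou's lemma and~\eqref{fubini} yield
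\[
\liminf_{\delta\to0}\frac{\Pi^*-\Pi_\delta}{\delta^2}\ge\int_{X_0}\E_\Lambda k_R(x,\Lambda)\,dx.
\]
Let $R\to\infty$, and then let $X_0$ increase to $X^\circ$. The lower limit is thus at least $K$. Proposition~\ref{rounding} now gives $K<\infty$, and Lemma~\ref{cell}(i) gives $K>0$.

\medskip\noindent{\bf Step 2, choosing patches}. Fix a core $X_0$ in the interior of a core $X_2$. The constants below may depend on these two sets, but not on the parameters introduced next. Fix $\eta\in(0,1)$. In Step 3, $\eta$ alone will determine a number $\bar\lambda\ge2$. Choose a core $X_1$ with $X_0\subset\operatorname{int}X_1$ and $X_1\subset\operatorname{int}X_2$, and numbers $B$ and $\zeta$, such that
\begin{equation}\label{params}
\max\left\{\vol(X_1\setminus X_0),\ 1/B,\ \sqrt\zeta\right\}\le\eta/\bar\lambda^2.
\end{equation}
Then take $R$ large, and finally $\delta$ small. Put $\Delta:=\sqrt\zeta R$, which can be made as large as we wish relative to $\bar\lambda$.

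Tile $\R^d$ by cubes $x_j+\delta I_R$. By Lemma~\ref{patches} and averaging over translations of the tiling, we can arrange that
\[
(\delta R)^d\sum_{x_j\in X_0}\phi_\delta(x_j)\le K+C\eta.
\]
Call a tile \emph{active} if $x_j\in X_0$ and $\phi_\delta(x_j)<B$. The inactive tiles centered in $X_0$ have total volume at most $C/B$. On each active tile, choose a patch with window loss at most $\phi_\delta(x_j)+\eta$. For $x$ in such a tile, let $q(x)$ be the quantity that he picks from its patch, and $w(x)$ his excess rent. Then
\begin{equation}\label{patchloss}
\delta^{-2}\int_{\text{active tiles}}f_*(x)\,\ell(q(x),x)\,dx\le K+C\eta.
\end{equation}

\medskip\noindent{\bf Step 3, removing steep parts}. On each active tile, $w$ is Lipschitz. Differentiating the left side of~\eqref{excess} gives, almost everywhere,
\[
\nabla w(x)=\theta'(x)^{\top}\left[\nabla_\theta c(x,\theta(x))-\nabla_\theta c(q(x),\theta(x))\right],
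\]
so $|\nabla w(x)|\le C|q(x)-x|$. On each active tile, let $\mathcal M$ be the Hardy--Littlewood maximal function of the restriction of $|q(x)-x|/\delta$ to that tile. By~\eqref{patchloss} and the $L^2$ maximal inequality, the integral of $\mathcal M^2$ over all active tiles is at most a constant $C_1$. Hence $\sum_{i\ge1}4^i\vol\{\mathcal M>2^i\}\le2C_1$. Set $\bar\lambda:=2^{\lceil2C_1/\eta\rceil}$. Some $\lambda\in[2,\bar\lambda]$ then satisfies $\vol\{\mathcal M>\lambda\}\le\eta/\lambda^2$.

Let $\Omega$ be the set of points in active tiles at which $\mathcal M\le\lambda$, $|w|\le\Delta\delta^2$, and the distance to the boundary of the tile is at least $\Delta\delta$. By~\eqref{patch} and Chebyshev's inequality, the last two conditions remove at most a fraction $\zeta+2d\sqrt\zeta$ of each tile. With~\eqref{params}, for small $\delta$,
\begin{equation}\label{bad}
\vol(X_1\setminus\Omega)\le C\eta/\lambda^2.
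\end{equation}
Discard a null set from $\Omega$, so that on $\Omega$ choices are unique and $|q(x)-x|\le\lambda\delta$. We use the standard pointwise inequality for Sobolev functions on a cube (see Haj\l asz, 1996): outside a null set, $|w(x)-w(x')|$ is at most $C|x-x'|$ times the sum of the maximal function of $|\nabla w|$ at the two points. Discarding that null set too, $w$ is $C\lambda\delta$-Lipschitz on the part of $\Omega$ in any one tile.

\medskip\noindent{\bf Step 4, the menu}. For a constant $C_3$ to be chosen, define $\psi:=w-C_3\lambda^2\delta^2$ on $\Omega$ and $\psi:=0$ outside the active tiles. If $\Delta\ge C_3\bar\lambda^2$, then $|\psi|\le2\Delta\delta^2$. Points of $\Omega$ are at distance at least $\Delta\delta$ from all other tiles. So $\psi$ is $C_2\lambda\delta$-Lipschitz, with $C_2$ independent of $C_3$. Extend $\psi$ to $\R^d$, keeping both bounds.

Let $M$ consist of the contracts that types in $\Omega$ pick from their patches, together with the \emph{fillers}: all grid contracts with $q\in X$ and $H(q,t)\le\psi(q)$. The outside option is a filler. A patch contract picked by $x\in\Omega$ has $|q-x|\le\lambda\delta$ and premium $w(x)+D(q,x)\le w(x)+C\lambda^2\delta^2$. Therefore
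\begin{equation}\label{ceiling}
H(q,t)\le\psi(q)+C\lambda^2\delta^2\qquad\text{for all }(q,t)\in M.
\end{equation}

\medskip\noindent{\bf Step 5, choices}. There are three kinds of types.

\emph{Types in $\Omega$ keep their patch contracts.} A filler gives type $x$ an excess rent of at most
\[
\psi(x)+C_2\lambda\delta|q-x|-|q-x|^2/C\le\psi(x)+CC_2^2\lambda^2\delta^2/4,
\]
where $C$ is the constant of Assumption~\ref{regular}.3. Fix $C_3>CC_2^2/4$, so that this is less than $w(x)$. A patch contract from another tile has its quantity in that tile, because $\lambda\le\Delta$. It gives $x$ at most $(2\Delta+C\bar\lambda^2-\Delta^2/C)\delta^2$. For large $\Delta$ this is less than $-\Delta\delta^2\le w(x)$.

\emph{Types in $X_1\setminus\Omega$ make moderate errors.} Let $\rho=\rho_\delta(x)$ be as in Lemma~\ref{cover} in Appendix~\ref{app:grid}. For any interval of length $\rho^2\delta^2$, there is a grid contract with $|q-x|\le\rho\delta$ and with $t-T(x)-\nabla T(x)\cdot(q-x)$ in that interval. Since $\rho\delta\to0$ uniformly, $q\in X_2$. Take the interval with upper end $\psi(x)-C_2\lambda\rho\delta^2-C\rho^2\delta^2$, where $C$ bounds the Hessian of $T$ on $X_2$. The contract is then a filler, and it gives $x$ an excess rent of at least $\psi(x)-C(\lambda^2+\rho^2)\delta^2$. By~\eqref{ceiling}, the contract he chooses gives him at most
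\[
\psi(x)+C\lambda^2\delta^2+C_2\lambda\delta|q_M(x)-x|-|q_M(x)-x|^2/C.
\]
Comparing the two bounds gives $|q_M(x)-x|^2\le C(\lambda^2+\rho^2)\delta^2$. By~\eqref{bad} and Lemma~\ref{cover}, these types contribute at most $C(\eta+\eta^{d/(d+2)})\delta^2$ to the loss.

\emph{Types with $q^*(\theta)\notin X_1$ choose as under $M^0$.} The two menus differ only in contracts whose quantities lie in active tiles. In either menu, such contracts have premium at most $(2\Delta+C\bar\lambda^2)\delta^2$, and their regret for these types is bounded away from zero. Since $\sup g\to0$, these types do not choose them when $\delta$ is small. In particular, shut-down types choose $\bm o$, so $\int u_M\,d\mu=0$.

\medskip\noindent{\bf Step 6, conclusion}. Combining the three cases with~\eqref{loss} and~\eqref{patchloss},
\[
\limsup_{\delta\to0}\frac{\Pi^*-\Pi_\delta}{\delta^2}\le K+C\eta^{d/(d+2)}+C_0\limsup_{\delta\to0}\frac{\E[g\,\mathbf 1\{q^*\notin X_0\}]}{\delta^2}.
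\]
Here $C_0$ comes from Proposition~\ref{rounding} and does not depend on $X_0$. Let $\eta\to0$. For every $Z>0$, the last ratio is at most $Z\Pr(q^*\notin X_0\cup\{0\})+\E\max\{g/\delta^2-Z,0\}$. Let $X_0$ increase to $X^\circ$, and then let $Z\to\infty$. By Proposition~\ref{rounding}, the upper limit is at most $K$. \eop

With one good and linear costs, the arithmetic of the grid is summarized by a single number. Let $\kappa_0$ be the value of $\kappa$ for $d=1$ and $(P,G,A)=(-1,1,2)$. It is the least mean squared error, in the limit of long intervals, when type $\xi$ maximizes $\tau+\xi y$ over a menu taken from a translate of a random lattice.

\begin{cor}\label{linear}
The number $\kappa_0$ is positive and finite. Under the conditions of Proposition~\ref{onegood} with $c=\theta q$, as $h,\varepsilon\to0$ in fixed proportion,
\[
\frac{\Pi^*-\Pi_\delta}{(h\varepsilon)^{2/3}}\longrightarrow\frac{\kappa_0}2\int_{\theta_0}^{\hat\theta}|v''(q^*(\theta))|\,|q^{*\prime}(\theta)|^{2/3}f(\theta)\,d\theta.
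\]
\end{cor}

\pf Here $G=-P=1/|q^{*\prime}|$ and $A=f_*|v''|$, and type $\xi$ maximizes $\tau+G\xi y$. Substitute $(y,\xi,\tau)=(ay',a\xi',\tau'/a)$ with $a=G^{-1/3}$. This preserves the Haar measure and turns the objective into a positive multiple of $\tau'+\xi'y'$. So $\kappa(x)=\frac12AG^{-2/3}\kappa_0$, and both claims follow from Theorem~\ref{main}. \eop

\section{Optimal Menus}\label{sec:menus}

The continuum solution separates all served types. An optimal grid menu bunches them on the scale $\delta$, which is much coarser than the quantity grid requires. One might also expect the principal to respond to rounding by shading quantities downward. At the scale of the errors, she does not.

\begin{theo}[Optimal menus]\label{menus}
Under the assumptions of Theorem~\ref{main}, let $M_\delta$ be optimal grid menus.
\begin{itemize}
\item[(i)] For every $\eta>0$ there is $N$ such that the following holds for small $\delta$, conditional on $q^*(\theta)\neq0$. Some set of at most $N\delta^{-d}$ contracts is chosen with probability at least $1-\eta$. Every set of at most $\delta^{-d}/N$ contracts is chosen with probability at most $\eta$.
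\item[(ii)] For every closed cube $Y\subset X^\circ$, we have $\E[q_{M_\delta}(\theta)-q^*(\theta)\mid q^*(\theta)\in Y]=o(\delta)$.
\end{itemize}
\end{theo}

\pf (i) The mean squared error of served types is $O(\delta^2)$. So there are a core $X_0$ and a number $b$ such that, with conditional probability at least $1-\eta/2$, we have $q^*\in X_0$ and $|q_{M_\delta}-q^*|\le b\delta$. Call these types typical. Any one contract attracts typical types of probability at most $C(b\delta)^d$. This proves the second claim.

For the first, take a core $X_1$ with $X_0$ in its interior. By Lemma~\ref{equi}, for any $\eta'>0$ there is a compact set $\mathcal K$ of lattices with $\vol\{x\in X_1:\Lambda_\delta(x)\notin\mathcal K\}\le\eta'$ for small $\delta$. By averaging, there is a tiling by cubes of side $\delta$ in which the tiles centered in this exceptional set have total volume at most $\eta'$. Consider any other tile that meets $X_0$. By revealed preference, the contracts chosen by its typical types form a set of bounded diameter in local coordinates. Since the lattice at its center lies in $\mathcal K$, their number is bounded. There are $O(\delta^{-d})$ such tiles, and it remains to take $\eta'$ small.

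(ii) Fix $\eta>0$ and a core $X_0\supseteq Y$ with $\int_{X_0}\kappa\ge K-\eta$. Abbreviate the window loss and bias of $M_\delta$ by $L_\delta$ and $\bar e_\delta$, and let $b_\delta(x):=\min\{1,\frac12|\bar e_\delta(x)|_A^2\}$. Put $R':=R-\sqrt R$. Whenever~\eqref{conv} holds,
\[
\liminf_{\delta\to0}\,(L_\delta-b_\delta)(x_\delta)\ge\min\left\{(R'/R)^dk_{R'}(x,\Lambda),\ R/C-1\right\}.
\]
To see this, take a subsequence along which $L_\delta$ and $\bar e_\delta$ have finite limits. If the limiting bias is strictly below the threshold of Lemma~\ref{cell}(ii), combine that lemma with Lemma~\ref{blowup}. Otherwise use $L_\delta\ge|\bar e_\delta|^2/C$.

For fixed $r$, packing cubes $a_j+I_r$ into $I_{R'}$ bounds $k_{R'}$ below by $(r/R')^d\sum_jk_r(x,V_{a_j}\Lambda)$. This bound is at most $Cr^2$, so for large $R$ the truncation at $R/C-1$ does not affect it. Hence, as $R\to\infty$, the expected minimum has lower limit at least $\E_\Lambda k_r$ for every $r$, and thus at least $\kappa(x)$. Fatou's lemma, \eqref{fubini}, and Theorem~\ref{main} now give $\limsup_\delta\int_{X_0}b_\delta\le2\eta$ for large $R$.

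The error $e_\delta(x):=(q_{M_\delta}(x)-x)/\delta$ is bounded in $L^2$ near $Y$, and so is its moving average $\bar e_\delta$. Applying the Cauchy--Schwarz inequality on $\{b_\delta<1\}$ and on $\{b_\delta=1\}$ gives $\limsup_\delta\int_Y|\bar e_\delta|\le C\sqrt\eta$, with $C$ depending only on $Y$. Finally, $\int_Yf_*(e_\delta-\bar e_\delta)\to0$, because the moving average of $f_*\mathbf 1_Y$ converges to $f_*\mathbf 1_Y$ in $L^2$. Let $\eta\to0$. \eop

\section{Discussion and Conclusion}\label{sec:disc}

Consider first each grid on its own, under the conditions of Proposition~\ref{onegood} and with $c_q>0$. If only quantities are discrete, the principal can offer the points of the graph of $T$ with $q\in h\Z$. If only transfers are discrete, she can offer those with $T(q)\in\varepsilon\Z$, which are $O(\varepsilon)$ apart. All premia are zero, so each served type chooses a quantity within $O(h)$, respectively $O(\varepsilon)$, of his intended one. Table~\ref{summary} collects the resulting comparison.

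\begin{table}[h!]
\centering
\begin{tabular}{l|l|l}
Goods & Restricted to a grid & Loss\\ \hline
One & Quantities & $O(h^2)$\\
One & Transfers & $O(\varepsilon^2)$\\
One & Both & $(K+o(1))(h\varepsilon)^{2/3}$\\
$d$ & Both & $(K+o(1))(h^d\varepsilon)^{2/(d+2)}$
\end{tabular}
\caption{The loss from discreteness in regular problems.\label{summary}}
\end{table}

The curvature of the tariff cannot be dispensed with. It is what makes different types see different lattices.

\begin{ex}[A linear tariff]
Let $\theta$ be uniform on $[0,1]$, with $\bar q=2$, $c=\theta q+q^2/2$, and $v=2q-q^2/2$. Then $q^*=1-\theta$ and $T(q)=q$. Every condition of Proposition~\ref{onegood} holds except the last. If $h=\varepsilon$, the graph of $T$ contains a grid contract for every grid quantity in $X$. The loss is therefore $O(h^2)=o(\delta^2)$. \hfill$\Box$
\end{ex}

Our formula also applies to finite type spaces that are fine enough. Fix the contract grid, and let finitely supported distributions on $\Theta$ converge weakly to ours. Only finitely many menus matter, and by Observation~\ref{ties} the principal's payoff from each is continuous at almost every type. So optimal profits converge to $\Pi_\delta$ under any tie-breaking. We have not determined how many types suffice.

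Three further questions remain. We characterize $\kappa_0$ as a limit, but have no closed form for it. We do not cover problems in which the least efficient type produces a positive quantity, where the rounding of his rent adds a term to~\eqref{loss}. Nor do we cover problems whose continuum solution already bunches the served types, as is common with several goods (Rochet and Chon\'e, 1998). There the exponent itself may be different.

\appendix

\section{Grid Points near the Tariff}\label{app:grid}

We use Khinchine's flatness theorem (see Kannan and Lov\'asz, 1988). It states that if a convex body in $\R^{d+1}$ contains no integer point, then some nonzero linear form with integer coefficients varies on it by at most a constant depending only on $d$.

Let $Y\subset\R^d$ be a convex body, and suppose that $\{(q,t):q\in Y,\ t_0\le t-p\cdot q\le t_0+\gamma\}$ contains no grid point. Apply the theorem in the coordinates $(q/h,t/\varepsilon)$. We obtain $(m,n)\in\Z^{d+1}\setminus\{0\}$ with
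\begin{equation}\label{flat}
|n|\gamma\le C\varepsilon,\qquad \max_{q,q'\in Y}(\beta m+np)\cdot(q-q')\le C\varepsilon.
\end{equation}

\begin{lem}\label{cover}
Let $\rho_\delta(x)$ be the least $\rho\in\{1,2,4,\dots\}$ such that every translate of $\{|y|\le\rho,\ 0\le\tau\le\rho^2\}$ meets $\Lambda_\delta(x)$. Then $\delta\rho_\delta\to0$ uniformly. For small $\delta$ and every measurable subset $E$ of a given core, $\int_E\rho_\delta^2\le C\vol(E)^{d/(d+2)}$.
\end{lem}

\pf Every translate is met once $\rho\delta\ge\sqrt d\,h$ and $\rho^2\delta^2\ge\varepsilon$. This gives the first claim.

Suppose $\rho_\delta(x)>\rho$ for some $\rho\in\{1,2,4,\dots\}$. Then~\eqref{flat} holds with $p=\nabla T(x)$, $\gamma=\rho^2\delta^2$, and $Y$ a ball of radius $\rho\delta$. Since $\varepsilon=o(\delta)$, we must have $n\ne0$. So $p$ lies within $C\varepsilon/(|n|\rho\delta)$ of $-\beta m/n$, where $1\le|n|\le C\varepsilon/(\rho\delta)^2$. As $p$ is bounded, $|m|\le C|n|$. The set of such $p$ has volume at most
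\[
C\sum_n|n|^d\left(\frac{\varepsilon}{|n|\rho\delta}\right)^d\le\frac{C\varepsilon^{d+1}}{(\rho\delta)^{d+2}}\le C\rho^{-(d+2)}.
\]
The core is covered by finitely many sets on which $\nabla T$ is bi-Lipschitz. So the same bound holds for the volume of $\{\rho_\delta>\rho\}$ in the core. Hence $\int_E\rho_\delta^2\le\int_0^\infty\min\{\vol(E),Cz^{-(d+2)/2}\}\,dz$, which gives the second claim. \eop

Near the margin of shutdown, the balls in this argument must be replaced by elongated sets.

\medskip\noindent\textsc{Proof of Proposition~\ref{rounding}. } All premia in $M^0$ are nonpositive, so the chosen contract has $D\le g$. Assumption~\ref{regular} then gives $\ell\le Cg$ for served types. Since $\bm o\in M^0$, we have $g\le u^*$. Shut-down types thus have $g=0$ and choose $\bm o$. Grid quantities become dense in $X$, so $\sup g\to0$ by uniform continuity.

For $r$ an integer power of two with $r\le2\operatorname{diam}X$, let $\Sigma_r$ be the set of types with $r/2<s\le r$. We claim that, for a sufficiently large constant $C_4$,
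\begin{equation}\label{tail}
\Pr(\theta\in\Sigma_r,\ g>\gamma)\le C\,(\delta^2/\gamma)^{(d+2)/2}\,r^{1/4-d/2}\qquad\text{whenever }r\gamma\ge C_4\varepsilon^2.
\end{equation}
Take $\theta\in\Sigma_r$ with $g>\gamma$. Then $\gamma\le Cr^2$ by Assumption~\ref{shutdown}.1. Let $\gamma':=\gamma/C_5$ for a large constant $C_5$, and put $a:=\sqrt{\gamma'}/r\le1/2$. Put $b:=\sqrt{\gamma'r}/C_6$, where $C_6$ depends only on $X$ and ensures $b\le a$. Fix a closed ball $O\subset X$ and define
\[
Y:=\{(1-a')x+bz:\ a\le a'\le2a,\ z\in O\}.
\]
This convex body lies in $X$, since $X$ is convex and contains $0$, $x$, and $O$. On $Y$ we have $|q-x|\le C\sqrt{\gamma'}\le s/2$ and $|q^\perp|\le Cb$. By Assumption~\ref{shutdown}.3 and the smoothness of $c$, both $|T(q)-T(x)-p\cdot(q-x)|$ and $D(q,\theta)$ are at most $C'\gamma'$ on $Y$, with $C'$ independent of $C_5$.

A grid contract with $q\in Y$ and $t-T(x)-p\cdot(q-x)\in[-(C'+1)\gamma',-C'\gamma']$ would belong to $M^0$ and give $g\le(3C'+1)\gamma'$. For large $C_5$ this contradicts $g>\gamma$. So~\eqref{flat} applies, and yields
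\[
|n|\le\frac{C\varepsilon}\gamma,\qquad |(\beta m+np)\cdot\nu|\le\frac{C\varepsilon}{\sqrt\gamma},\qquad |\beta m+np|\le\frac{C\varepsilon}{\sqrt{\gamma r}}.
\]
If $C_4$ is large, the last bound is below $\beta$. This forces $n\neq0$ and $|m|\le C|n|$.

Let $b_n:=C\varepsilon/(|n|\sqrt{\gamma r})\le\beta$. For given $(m,n)$, the admissible $p$ lie in a ball of radius $b_n$. Among them, $\nu$ varies by at most $Cb_n$, by Assumption~\ref{shutdown}.2. So they also lie in a slab of thickness $C(\sqrt r\,b_n+b_n^2)$. Their probability is thus at most $Cb_n^d(\sqrt r+\sqrt{b_n})$. Summing over $m$ and $n$ bounds the left side of~\eqref{tail} by
\[
C\left(\frac{\varepsilon}{\sqrt{\gamma r}}\right)^d\frac\varepsilon\gamma\left(\sqrt r+(\gamma/r)^{1/4}\right).
\]
Since $\gamma\le Cr^2$ and $\varepsilon^{d+1}\le C\delta^{d+2}$, this proves~\eqref{tail}.

For $Z\ge1$, write $\E\max\{g-Z\delta^2,0\}=\sum_r\int_{Z\delta^2}^\infty\Pr(\theta\in\Sigma_r,\ g>\gamma)\,d\gamma$. For given $\gamma$, the sets $\Sigma_r$ with $r\gamma<C_4\varepsilon^2$ have total probability at most $C\varepsilon^2/\gamma$. As $g$ is bounded, they contribute $O(\varepsilon^2\log(1/\delta))=o(\delta^2)$. The rest contributes at most
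\[
C\delta^2\sum_r\int_Z^\infty\min\left\{r,\ z^{-(d+2)/2}r^{1/4-d/2}\right\}dz.
\]
With $Z$ replaced by $0$, the integral is a constant times $r^{1/(2d+4)}$, which is summable over $r$. By dominated convergence, the sum tends to zero as $Z\to\infty$. The bound on $\Pi^*-\Pi_\delta$ follows from~\eqref{loss}. \eop

\section{Local Menus with Level Rents}\label{app:flat}

In this appendix, $x$ is uniform on a core $X_0$ with $\int_{X_0}\kappa<\infty$, and $\Lambda$ is an independent random lattice. By Lemma~\ref{cell}(i) and dominated convergence, $\E k_R\to\E\kappa<\infty$. The next lemma shows that, in a large window, the freedom to translate the lattice and to tilt the rents is worth almost nothing.

\begin{lem}\label{level}
Fix $B>0$ and $\zeta\in(0,1)$. There are events $\mathcal G_R$ such that $\Pr(\{k_{R+2}\le B\}\setminus\mathcal G_R)\to0$ as $R\to\infty$ and such that, on $\mathcal G_R$, \emph{every} translate of $\Lambda$ contains a local menu $S$ with
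\[
\Loss_R(S)\le k_{R+2}(x,\Lambda)+\zeta,\qquad \avg_{I_R}W_S^2<\zeta^2R^2.
\]
\end{lem}

\pf Write $R_+:=R+2$. Suppose $k_{R_+}\le B$, and take a local menu $S_0$ with $\Loss_{R_+}(S_0)\le k_{R_+}+1/R$. Translate it vertically so that $W:=W_{S_0}$ has average zero on $I_{R_+}$.

We first show that $W$ is small. Fix an integer $n$, and cut $I_{R_+}$ into $n^d$ cubes $a_j+I_r$ with $r=R_+/n$. With $r'=r-\sqrt r$, define
\[
Y_R:=k_{R_+}(x,\Lambda)-n^{-d}\sum_j(r'/r)^d\,k_{r'}(x,V_{a_j}\Lambda).
\]
Restricting any local menu to the smaller cubes shows that $Y_R\ge0$ everywhere. Since the shears preserve the Haar measure, $\E Y_R\to0$. So $Y_R\to0$ in probability.

Let $\bar e_j$ be the average error of $S_0$ on the $j$th cube. We have $|\bar e_j|^2\le Cn^d(B+1)$, so Lemma~\ref{cell}(ii) applies for large $R$. Averaging it over $j$ gives
\[
n^{-d}\sum_j\tfrac12|\bar e_j|_A^2\le Y_R+1/R.
\]
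We claim that if $n$ is large enough, depending only on $B$, $\zeta$, and $X_0$, then $Y_R+1/R\le1/n$ implies $\avg_{I_{R_+}}W^2\le(\zeta R_+/4)^2$. Suppose not. The rescaled functions $W(R_+\,\cdot)/R_+$ then provide a sequence on $I_1$, with $n\to\infty$, whose terms have average zero, gradients bounded in $L^2$, and $L^2$ norm at least $\zeta/4$. Since $\nabla W=Ge_{S_0}$, the averages of their gradients over the cubes of side $1/n$ tend to zero in mean square. So the gradients tend to zero weakly. By the Poincar\'e inequality and Rellich's theorem, the functions tend to zero in $L^2$, a contradiction. Fix such an $n$.

Next we move $S_0$ into a prescribed translate of $\Lambda$. Almost surely, $\Lambda+(\{0\}\times\R)$ is dense in $\R^{d+1}$. Indeed, it fails to be dense only if a nonzero vector of the dual lattice has last coordinate zero, which is a null event. Fix $\zeta'>0$. Since the torus $\R^{d+1}/\Lambda$ is compact, the probability that
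\[
\Lambda+\{(\sigma,\tau_0):|\sigma|<\zeta',\ |\tau_0|<\sqrt R\}=\R^{d+1}
\]
tends to one as $R\to\infty$. Let $\mathcal G_R$ be the event that this holds, that $k_{R_+}\le B$, and that $Y_R+1/R\le1/n$.

On $\mathcal G_R$, every translate of $\Lambda$ contains a set $S=S_0+(\sigma,\tau_0)$ with $|\sigma|<\zeta'$ and $|\tau_0|<\sqrt R$. For small $\zeta'$ we have $|J\sigma|\le1$, and~\eqref{shift} gives
\begin{align*}
\Loss_R(S)^{1/2}&\le(R_+/R)^{d/2}\,(k_{R_+}+1/R)^{1/2}+C\zeta',\\
\Big(\avg_{I_R}W_S^2\Big)^{1/2}&\le(R_+/R)^{d/2}\,\zeta R_+/4+\sqrt R+C\zeta'R.
\end{align*}
Choose $\zeta'$ small in terms of $B$, $\zeta$, and $X_0$. Both required inequalities then hold for large $R$. For the remaining $R$, take $\mathcal G_R$ empty. \eop

\noindent\textsc{Proof of Lemma~\ref{patches}. } Suppose that~\eqref{conv} holds with $(x,\Lambda)\in\mathcal G_R$. In local coordinates around $x_\delta$, the grid is $\omega_\delta+\Gamma_\delta\Z^{d+1}$, where $\Gamma_\delta\to\Gamma$ and $\omega_\delta$ can be taken bounded. Every subsequence has a further subsequence with $\omega_\delta\to\omega$. Let $S=\omega+\Gamma Z$ be the local menu that Lemma~\ref{level} provides in $\omega+\Lambda$. By~\eqref{taylor}, the grid contracts $\omega_\delta+\Gamma_\delta Z$ form a patch for small $\delta$, and their window loss tends to $\Loss_R(S)$. Hence $\limsup\phi_\delta(x_\delta)\le k_{R+2}(x,\Lambda)+\zeta$.

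The same inequality holds when $k_{R+2}>B$, because $\phi_\delta\le B$. The reverse Fatou lemma therefore gives
\[
\limsup_{\delta\to0}\E\,\phi_\delta\le\E\kappa+\zeta+B\Pr(\{k_{R+2}\le B\}\setminus\mathcal G_R).
\]
The last term is at most $\zeta$ for large $R$. \eop

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acerbi, E. and N. Fusco (1984). Semicontinuity problems in the calculus of variations. \emph{Archive for Rational Mechanics and Analysis} 86, 125--145.

Andrews, G. E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Transactions of the American Mathematical Society} 106, 270--279.

Armstrong, M. (1996). Multiproduct nonlinear pricing. \emph{Econometrica} 64, 51--75.

Armstrong, S. N. and C. K. Smart (2016). Quantitative stochastic homogenization of convex integral functionals. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure} 49, 423--481.

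Babaioff, M., Y. A. Gonczarowski, and N. Nisan (2022). The menu-size complexity of revenue approximation. \emph{Games and Economic Behavior} 134. arXiv:1604.06580.

Balcan, M.-F., A. Blum, J. D. Hartline, and Y. Mansour (2005). Mechanism design via machine learning. \emph{Proceedings of the 46th IEEE Symposium on Foundations of Computer Science}.

Balseiro, S. R., O. Besbes, and F. Castro (2024). Mechanism design under approximate incentive compatibility. \emph{Operations Research} 72. arXiv:2103.03403.

B\'ar\'any, I. and D. G. Larman (1998). The convex hull of the integer points in a large ball. \emph{Mathematische Annalen} 312, 167--181.

B\'ar\'any, I. and J. Matou\v{s}ek (2005). The randomized integer convex hull. \emph{Discrete and Computational Geometry} 33, 3--25.

Baron, D. P. and R. B. Myerson (1982). Regulating a monopolist with unknown costs. \emph{Econometrica} 50, 911--930.

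Bergemann, D., E. Yeh, and J. Zhang (2021). Nonlinear pricing with finite information. \emph{Games and Economic Behavior} 130, 62--84.

Dal Maso, G. and L. Modica (1986). Nonlinear stochastic homogenization and ergodic theory. \emph{Journal f\"ur die reine und angewandte Mathematik} 368, 28--42.

Francetich, A. and B. C. Schipper (2025). Screening with discrete types and discrete contracts. arXiv:2510.20921, version of October 2026.

Haj\l asz, P. (1996). Sobolev spaces on an arbitrary metric space. \emph{Potential Analysis} 5, 403--415.

Jarn\'ik, V. (1926). \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Mathematische Zeitschrift} 24, 500--518.

Kannan, R. and L. Lov\'asz (1988). Covering minima and lattice-point-free convex bodies. \emph{Annals of Mathematics} 128, 577--602.

Madar\'asz, K. and A. Prat (2017). Sellers with misspecified models. \emph{Review of Economic Studies} 84, 790--815.

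Marklof, J. (2010). The asymptotic distribution of Frobenius numbers. \emph{Inventiones Mathematicae} 181, 179--207. arXiv:0902.3557.

Mussa, M. and S. Rosen (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18, 301--317.

Rochet, J.-C. and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66, 783--826.

Wilson, R. (1993). \emph{Nonlinear Pricing}. Oxford University Press.

\endgroup
\end{document}
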